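\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\jx}{\langle x\rangle}

\title{Recovering dynamics from equilibrium experiments in noisy analytic systems, and the limits of perfect adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a noise-free system, perfect adaptation can hide causal effects from equilibrium experiments. We show that, in a large class of models, intrinsic noise of any strength restores the lost information. We consider stochastic differential equations with additive noise in every equation and a uniformly analytic, globally Lipschitz, dissipative drift. Hidden variables and random parameters are allowed. Suppose that one variable is measured, only at equilibrium, and that its equation can be perturbed by small functions of that variable and of everything else that appears in the equation. We prove that the resulting one-dimensional distributions determine the joint law of the trajectories of the variable and its direct causes, as well as their response to every bounded time-dependent intervention on that equation. The result extends to upstream equations that can be perturbed too, including integrators. In a compact Lipschitz family with $d$ parameters, $2d+1$ random experiments almost surely suffice. It follows that the distribution of a variable adapts to an input under all such perturbations of the equations only if the dynamic graph has no directed path from the input to the variable. If parts of the system are exempt from perturbation, adaptation in distribution is possible. For fixed parameters and signals that embed the state space, it is then equivalent to a Euclidean symmetry of the equations.
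\end{abstract}

\section{Introduction}

Much of what we know about the causal structure of cells, ecosystems and markets comes from measurements taken after the system has settled. In flow cytometry, for instance, each cell is measured once, so an experiment yields a distribution but no trajectory \cite{Sachs2005}. The mechanisms of interest are nevertheless dynamic. This raises a basic question: how much of the dynamics is determined by the outcomes of equilibrium experiments?

For ordinary differential equations the answer is discouraging. The causal ordering of the equilibrium equations can differ from that of the dynamics \cite{Iwasaki1994,Dash2005}. Blom and Mooij \cite{Blom2023} traced this to \emph{perfect adaptation}, in which feedback returns a variable to its old value after a lasting change of an input. The adapted variable is then independent of one of its causes, and causal discovery may orient edges against the mechanism. Since the phenomenon follows from the structure of the equations, changing their functional form does not remove it.

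In this work we show that the answer changes once the system has intrinsic noise. We study diffusions with additive noise in every equation and an analytic, Lipschitz and dissipative drift (Assumptions~\ref{ass:regular} and~\ref{ass:stable}). Our main result, Theorem~\ref{thm:main}, compares two such models, which may have different hidden variables. Suppose that one variable has the same equilibrium distribution in both, under all small soft interventions on its equation that may involve the variable and all arguments of that equation. Then the variable and its direct causes have the same law as a stochastic process in both models, and they respond identically to time-dependent interventions. Perturbing upstream equations extends the conclusion to their arguments. Theorem~\ref{thm:finite} reduces the number of experiments to $2d+1$ in families with $d$ parameters.

We then determine what remains of perfect adaptation in this class. Averages can still adapt. But the effect of an input on the \emph{distribution} of a variable generically follows the dynamic graph, whatever the equilibrium causal ordering may be (Theorem~\ref{thm:graph}). If some parts of the system are protected from perturbation, and the signals that enter the remaining equations reveal the state, then the distribution adapts robustly exactly when a symmetry absorbs the input (Theorem~\ref{thm:symmetry}). We illustrate the results on an integral feedback loop, a gradient system and a stylized protein signalling pathway.

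\section{Background}

In this section we recall the noise-free theory (Section~\ref{sec:ordering}), introduce the stochastic models that we study (Section~\ref{sec:models}), and discuss earlier work (Section~\ref{sec:related}).

\subsection{Causal ordering and perfect adaptation}\label{sec:ordering}The \emph{dynamic graph} of a system $\dot x_i=\beta_i(x)$ has an edge $k\to i$ if $x_k$ appears in $\beta_i$. We call $x_i$ an \emph{integrator} if it does not appear in its own equation. The causal ordering algorithm \cite{Simon1953,Blom2021} matches each equilibrium equation $\beta_i(x)=0$ to a variable that appears in it. It draws an edge from every equation to its matched variable, and from the other variables in the equation to that equation. Grouping the vertices into clusters gives the \emph{equilibrium causal ordering graph}. Under unique solvability, a change to an equation can only affect the variables that it reaches in this graph.

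An integrator cannot be matched to its own equation, so the two graphs may disagree. If an input reaches a variable in the dynamic graph but not in the equilibrium graph, any response of that variable dies out as the system equilibrates \cite[Theorem~1]{Blom2023}.

\subsection{Stochastic dynamical models}\label{sec:models}

We consider processes in $\R^n$ of the form
\begin{equation}\label{eq:model}
dX_i(t)=\beta_i(X(t),U)\,dt+\sigma_i\,dB_i(t),\qquad i=1,\dots,n .
\end{equation}
The exogenous vector $U$ is drawn once for each unit of the population, as in \cite{Blom2023}. The Brownian motions $B_i$ are independent of each other and of $U$, and represent intrinsic noise. The constants $\sigma_i>0$ may be arbitrarily small. Our assumptions are invariant under rescaling of the coordinates, so we set $\sigma_i=1$ unless stated otherwise.

A real vector-valued measurable function $f(x,u)$ is \emph{regular} if there are $\delta,K>0$ such that, for every $u$, the function $f(\cdot,u)$ extends holomorphically to the tube $\{z\in\mathbb C^n:\max_k|\operatorname{Im}z_k|<\delta\}$, with $|f(0,u)|\le K$ and $|\nabla f|\le K$ on the tube.

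\begin{assumption}\label{ass:regular}
The drift $\beta$ is regular.
\end{assumption}

\begin{assumption}\label{ass:stable}
There are $K>0$ and symmetric matrices $Q(u)$ with eigenvalues in $[1/K,K]$ such that $x^\top Q(u)\beta(x,u)\le K-|x|^2/K$ for all $x,u$.
\end{assumption}

From now on, a \emph{model} is a system \eqref{eq:model} that satisfies both assumptions. Every stable linear system is a model, and adding a bounded regular function to the drift of a model gives a model. Hence any smooth system with a linearly stable equilibrium can be approximated on a compact box by a model with the same dynamic graph: in each equation, keep the linearization and approximate the remainder by a trigonometric polynomial. Here and below, trigonometric polynomials may have arbitrary real frequencies.

Write $\jx=(1+|x|^2)^{1/2}$ and $\|F\|_k=\sup_{x,u}|F(x,u)|/\jx^k$. Let $\cP$ be the algebra of measurable complex functions, smooth in $x$, for which every $x$-derivative has some finite norm $\|\cdot\|_k$. For fixed $u$, let $L=\frac12\Delta+\beta\cdot\nabla$ be the generator, $P_t$ the semigroup and $p$ the invariant law. Thus $pF$ is a function of $u$. The \emph{equilibrium distribution} $\pi$ of $(X,U)$ is given by $\pi(F)=\Ex[pF(U)]$. Finally, put
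\[
RF=\int_0^\infty(P_tF-pF)\,dt .
\]
The following facts are standard; see Appendix~\ref{app:standard}.

\begin{lemma}\label{lem:standard}
Consider a model and let $k\ge1$. The following hold with constants that depend only on $n,k,K$.
\begin{enumerate}[label=(\alph*)]
\item The law $p$ exists, is unique and has a positive density. Moreover $p(e^{\varepsilon|x|^2})\le C$ for some $\varepsilon>0$, and $\|P_tF-pF\|_k\le Ce^{-\gamma t}\|F\|_k$ for some $\gamma>0$.
\item For smooth $F$ we have $\|RF\|_k+\|\nabla RF\|_k\le C\|F\|_k$. For $G\in\cP$ we have $p(LG)=0$ and $RLG=pG-G$.
\item Let $\beta'$ be the drift of a second model on the same space. For smooth $F$ with $\|F\|_k<\infty$,
\[
p'F-pF=p'\big((\beta'-\beta)\cdot\nabla RF\big),\qquad
\nabla R'F-\nabla RF=\nabla R'\big((\beta'-\beta)\cdot\nabla RF\big).
\]
\end{enumerate}
\end{lemma}

A superscript $v$ will refer to the model with drift $\beta+v$, where $v$ is bounded and regular. Iterating (c) gives
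\begin{equation}\label{eq:series}
\pi^v(F)=\sum_{l\ge0}\pi\big((v\cdot\nabla R)^lF\big)\qquad\text{if $\|v\|_0$ is small.}
\end{equation}
This expansion is available around every model. So $v\mapsto\pi^v(F)$ is real analytic on every finite-dimensional space of such $v$. At a given $v$, its derivative in directions $w_1,\dots,w_l$ is bounded by $C_l\|w_1\|_0\cdots\|w_l\|_0\|F\|_k$.

\subsection{Related work}\label{sec:related}

The gap between dynamic and equilibrium causal models has been studied for noise-free systems in \cite{Iwasaki1994,Dash2005,Blom2023,Steele2026}, and bipartite equilibrium models are developed further in \cite{Mooij2026}. Closest to our work is that of Desai, Parimi and Singh \cite{Desai2026}, who add process noise to the examples of \cite{Blom2023}. Using the linear-noise approximation and simulations, they show that an input can change the variance of an adapted variable and that predicted independences can fail. Theorems~\ref{thm:graph} and~\ref{thm:symmetry} give exact criteria for the effect of an input, at every noise level.

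Stationary diffusions were proposed as causal models in \cite{Varando2020,Lorch2024}. The conditional independences enforced by a sparse drift are characterized in \cite{Boege2025}. Identifiability has been studied for fully observed linear systems \cite{Dettling2023} and, under interventions, for linear systems and parametric nonlinear systems with small noise \cite{Zweig2025}. In biology it is known both that snapshots can leave the dynamics undetermined \cite{Weinreb2018} and that fluctuations can help to identify parameters \cite{Munsky2009}. Theorem~\ref{thm:main} is nonparametric, allows hidden variables in unknown number, and uses the distribution of one variable only.

Adaptation of means in stochastic reaction networks is treated in \cite{Briat2016,Gupta2022}. For deterministic systems, invariance of the entire output trajectory is studied under the names of fold-change detection and dynamical compensation \cite{Shoval2011,Karin2016}, and Shoval, Alon and Sontag \cite{Shoval2011} characterize it by a symmetry. They assume invariance of trajectories, whereas we derive it from invariance of equilibrium distributions.

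Our proofs borrow several ideas. Recovering analytic coefficients from rapidly oscillating probes goes back to Kohn and Vogelius \cite{Kohn1984}. Commutators of a generator with observed functions appear in nonlinear filtering \cite{Brockett1980}. We pass from powers of the generator to the semigroup in the spirit of quasi-analytic vectors \cite{Nussbaum1965}, using the representation of heat flow by waves \cite{Kannai1977}. The count $2d+1$ is modelled on Sontag's theorem for differential equations \cite{Sontag2002}.

\section{Perfect adaptation under intrinsic noise}

Throughout, $Y=X_1$ is the measured variable and $y=x_1$. Suppose that the drift depends on an input $I$. We say that $Y$ \emph{adapts in distribution} to a change from $I_0$ to $I_1$ if its equilibrium distribution is the same for both values. We first look at two examples, and then define the experiments that we consider.

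\subsection{Examples}

\subsubsection{Integral feedback}\label{sec:integral}

Consider
\[
dY=\big(1-Y-\alpha(Z,I)\big)\,dt+\sigma\,dB_1,\qquad dZ=Y\,dt+\sigma\,dB_2,
\]
with either $\alpha(z,I)=z+I$, or $\alpha(z,I)=Iz$ and $I>0$. For $\sigma=0$, both systems respond to a change of $I$ and then return to $Y=0$, and their causal ordering graphs coincide. For $\sigma>0$, both still have $\Ex Y=0$ at equilibrium. In the first system a translation of $Z$ removes the input, so $Y$ adapts in distribution. In the second, the Lyapunov equation gives $\operatorname{Var}Y=\sigma^2(1+I)/2$. Noise thus distinguishes two mechanisms that causal ordering treats alike.

\subsubsection{A gradient system}\label{sec:gradient}

Let $\beta=-\frac12\nabla V$ with $V(y,z)=y^2+(z-Iy)^2$. Add a trigonometric polynomial $g(y)$, with antiderivative $G$, to the drift of $Y$. The equilibrium density is then proportional to $e^{2G-V}$, and that of $Y$ is proportional to $e^{2G(y)-y^2}$. So $Y$ adapts in distribution for every such $g$.

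The dynamics of $Y$ does depend on the input. For $g=0$, the second right derivative at $t=0$ of $\Ex[Y(0)Y(t)]$ equals $\Ex[\beta_1^2]=(1+I^2)/2$. Equilibrium experiments can therefore miss the dynamics if the interventions cannot involve all arguments of the targeted equation.

\subsection{Signals and soft interventions}\label{sec:design}

A \emph{design} for a model consists of target equations $1,\dots,m$ and regular functions $a_i(x,u)\in\R^{d_i}$ for $i\le m$, called \emph{signals}, with the following properties.
\begin{enumerate}[label=(D\arabic*)]
\item For each target $i$ there is a measurable function $b_i$ with $\beta_i=b_i(a_i)$.
\item The first component of $a_i$ is a state variable $x_{k(i)}$, and $k(1)=1$.
\item For $2\le j\le m$, the variable $x_j$ is a component of some $a_i$ with $i<j$.
\end{enumerate}
Typically $a_i$ lists the endogenous and exogenous variables that appear in equation $i$, and (D3) says that every target reaches $Y$ through other targets. A signal may also contain additional variables, or a composite quantity such as $\alpha(Z,I)$. Nothing beyond Assumptions~\ref{ass:regular} and~\ref{ass:stable} is required of the equations $m+1,\dots,n$. The basic case is $m=1$.

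A \emph{soft intervention} adds to the drift a vector field
\[
v=\big(g_1(a_1),\dots,g_m(a_m),0,\dots,0\big),
\]
where the $g_i$ are real trigonometric polynomials. Such a field is bounded and regular. For $j\ge2$ the signal $a_j$ need not contain $x_j$, so integrators can remain integrators. We write $a=(a_1,\dots,a_m)$ and call $A(t)=a(X(t),U)$ the \emph{signal process}.

Two models with designs are \emph{comparable} if they have the same $m$, $d_i$ and $k(i)$, and the variables in (D3) occupy the same positions in the signals. Their dimensions, drifts, signal functions and exogenous variables may differ. Applying the same soft intervention to both means using the same functions $g_i$.

\section{Identification from equilibrium experiments}

We now present the results. Section~\ref{sec:main} shows that equilibrium experiments determine the signal process, Section~\ref{sec:finite} bounds the number of experiments, and Section~\ref{sec:adaptation} characterizes adaptation in distribution.

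\subsection{Identification of the dynamics}\label{sec:main}

A \emph{dynamic intervention} starts from equilibrium. From time $0$ on, it adds to each target equation a bounded, progressively measurable function of the time $t$ and the path of $A$ on $[0,t]$. Pulses, periodic forcing and delayed feedback are examples.

\begin{theorem}\label{thm:main}
For two comparable models satisfying Assumptions~\ref{ass:regular} and~\ref{ass:stable}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every soft intervention $v$ and all sufficiently small $|\varepsilon|$, the equilibrium distribution of $Y$ under $\varepsilon v$ is the same in both models.
\item The signal process $(A(t))_{t\ge0}$, started from equilibrium, has the same law in both models.
\item Under every dynamic intervention, the signal process has the same law in both models.
\end{enumerate}
In that case the mechanisms $b_1,\dots,b_m$ of the two models agree almost everywhere with respect to the equilibrium distribution of the signals.
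\end{theorem}

The substance of the theorem is that (i) implies (ii). Condition (i) involves one variable at one time, and none of its causes is measured. Without noise the implication is false: multiplying the drift of $Z$ in Section~\ref{sec:integral} by a positive constant changes the transient responses but no equilibrium.

For the proof, we label the models $0$ and $1$ and work on the disjoint union of their spaces. A function is then a pair of functions, on which operators act separately, and $1$ denotes the pair $(1,1)$. Put $\mu^v=\pi_0^v-\pi_1^v$. A \emph{word of level $j$} is a finite product $W$ of \emph{letters}, each of which is either $L$ or multiplication by a complex trigonometric polynomial in one of $a_1,\dots,a_j$. Replacing each $L$ by $L^v$ gives $W^v$. Consider the statement
\begin{equation}\tag{$H_j$}
\mu^v(W^v1)=0\quad\text{for all words $W$ of level $j$ and all soft interventions $v$.}
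\end{equation}
It says that the multi-time correlation functions of $a_1,\dots,a_j$ have the same Taylor coefficients at zero lag in both models. We first obtain $(H_1)$ from rapidly oscillating interventions.

\begin{lemma}\label{lem:first}
Condition (i) implies $(H_1)$.
\end{lemma}

\begin{proof}
By analyticity in $\varepsilon$, the distributions of $Y$ agree under all soft interventions, large or small. Fix $g_2,\dots,g_m$ and absorb them into the drift. In this proof $v=g_1(a_1)$ ranges over the interventions on the first equation. Write $b=\beta_1$ and $\partial=\partial/\partial y$, and let $g$ denote an arbitrary complex trigonometric polynomial in $a_1$. Define
\[
\cN=\{F\in\cP:\ \mu^v(e^{\ii\xi y}F)=0\text{ for all }\xi\in\R\text{ and all }v\}.
\]
By hypothesis $1\in\cN$. As $L^v=L+v\partial$, it suffices to show that $\cN$ is invariant under multiplication by $g$, under $\partial$ and under $L$.

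\emph{An expansion.} Fix $v$, put $c=b+v$, and let $S_\xi G=e^{-\ii\xi y}\,\partial R^v(e^{\ii\xi y}G)$. By Lemma~\ref{lem:standard}(b), $S_\xi$ is bounded in each norm $\|\cdot\|_k$, uniformly in $\xi$. For $G\in\cP$ we have
\[
L^v(e^{\ii\xi y}G)=e^{\ii\xi y}\big(L^vG+\ii\xi(\partial+c)G-\tfrac12\xi^2G\big).
\]
Applying $\partial R^v$ and using $\partial R^vL^v=-\partial$ gives the exact identity
\[
\tfrac12\xi^2S_\xi G=\ii\xi G+\partial G+\ii\xi\,S_\xi(\partial+c)G+S_\xi L^vG .
\]
It shows that $S_\xi G=O(\xi^{-1})$ as $\xi\to\infty$, for every $G\in\cP$, in some norm $\|\cdot\|_k$. Substituting this on the right gives $S_\xi G=2\ii G/\xi+O(\xi^{-2})$. Substituting once more gives
\begin{equation}\label{eq:ripple}
S_\xi G=\frac{2\ii}{\xi}\,G-\frac{2}{\xi^2}(\partial+2c)G+O(\xi^{-3}).
\end{equation}

Now let $F\in\cN$. Differentiate the identity $\mu^v(e^{\ii\xi y}F)=0$ with respect to $v$ in the direction $e^{-\ii\xi y}g$, treating real and imaginary parts separately. This direction is allowed because $y$ is a component of $a_1$. By \eqref{eq:series}, the result is $\mu^v(g\,S_\xi F)=0$ for all $\xi$. Hence \eqref{eq:ripple} yields
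\begin{equation}\label{eq:two}
\mu^v(gF)=0,\qquad \mu^v\big(g\,(\partial+2c)F\big)=0 .
\end{equation}

\emph{Invariance.} The first identity in \eqref{eq:two} shows that $gF\in\cN$. By uniqueness of Fourier transforms, it also shows that the image of the measure $F\mu^v$ under $a_1$ is zero.

For $F=1$, the two identities say that $a_1$ has the same distribution in both models and that the two functions $b_1$ agree almost everywhere for this distribution. So $c$ is almost everywhere one and the same function of $a_1$ in both models. It follows that $\mu^v(gcF)=0$ for every $F\in\cN$. The second identity in \eqref{eq:two} now gives $\partial F\in\cN$.

Finally, for $f=e^{\ii\xi y}$, stationarity gives
\[
0=\mu^v\big(L^v(fF)\big)=\mu^v(fLF)+\mu^v\big(f(v+\ii\xi)\,\partial F\big)+\mu^v\big(f(\ii\xi c-\tfrac12\xi^2)F\big).
\]
The last two terms vanish, so $LF\in\cN$.
\end{proof}

This argument needs interventions that oscillate in the variable governed by the targeted equation, which an integrator does not admit. To move upstream we use the second-order response to a pair of oscillating interventions instead.

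\begin{lemma}\label{lem:upstream}
For $2\le j\le m$, $(H_{j-1})$ implies $(H_j)$.
\end{lemma}

It remains to pass from zero lag to positive lags. The Taylor series of a correlation function of a diffusion need not converge, even for an analytic drift. We therefore go through the wave equation associated with $L$, whose solutions are analytic in time.

\begin{lemma}\label{lem:wave}
$(H_m)$ implies condition (ii).
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:upstream} and~\ref{app:wave}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:first}--\ref{lem:wave} show that (i) implies (ii).

Assume (ii). Every target variable $X_i$ is a component of $A$, and for bounded measurable $f$,
\[
\lim_{t\downarrow0}t^{-1}\Ex\big[f(A(0))\,(X_i(t)-X_i(0))\big]=\Ex\big[f(A(0))\,b_i(A_i(0))\big].
\]
So the functions $b_i$ of the two models agree almost everywhere. Hence
\[
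B_i(t)=X_i(t)-X_i(0)-\int_0^tb_i(A_i(s))\,ds,\qquad i\le m,
\]
is the same functional of $A$ in both. A dynamic intervention $\gamma$ changes the law on $[0,t]$ by the Girsanov density $\exp\big(\sum_{i\le m}\int_0^t\gamma_i\,dB_i-\frac12\int_0^t|\gamma|^2ds\big)$. This too is the same functional of $A$ in both models, which proves (iii).

Assume (iii), and let $v$ be a soft intervention. Apply it as a dynamic intervention and let $t\to\infty$. By Lemma~\ref{lem:standard}(a), the law of $Y(t)$ converges in each model to its equilibrium distribution under $v$. This proves (i).
\end{proof}

\subsection{Identification from finitely many experiments}\label{sec:finite}

Let $\Theta\subset\R^d$ be compact. A \emph{Lipschitz family} is a family of models $(\beta_\theta)_{\theta\in\Theta}$ with the same state space, exogenous distribution and signals, and with uniform constants in Assumptions~\ref{ass:regular} and~\ref{ass:stable}, such that $\|\beta_\theta-\beta_{\theta'}\|_1\le K|\theta-\theta'|$.

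Enumerate as $\varphi_1,\varphi_2,\dots$ the soft interventions that add $\cos(q\cdot a_i)$ or $\sin(q\cdot a_i)$ to a single target equation $i$, with $q$ rational. Enumerate as $h_1,h_2,\dots$ the functions $\cos(qy)$ and $\sin(qy)$ with $q$ rational. Fix $r_k>0$ so small that $\sum_kr_k(1+\sup|\varphi_k|+\sup|\nabla\varphi_k|)<\infty$, with suprema over a tube on which the signals are regular. A \emph{random experiment} draws independent $c_k,c_k'$ uniformly from $[-r_k,r_k]$. It adds $\sum_kc_k\varphi_k$ to the drift and returns one number, the equilibrium expectation of $\sum_kc_k'h_k(Y)$.

\begin{theorem}\label{thm:finite}
Consider a Lipschitz family with $d$ parameters and draw $2d+1$ independent random experiments. Almost surely, the following holds simultaneously for all $\theta,\theta'\in\Theta$: if the models $\beta_\theta$ and $\beta_{\theta'}$ return the same $2d+1$ numbers, then they satisfy (i)--(iii) of Theorem~\ref{thm:main}.
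\end{theorem}

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

Thus any feature of $\theta$ that can be identified from time series of all the signals can also be identified from $2d+1$ equilibrium expectations of functions of $Y$.

\subsection{Identification of perfect adaptation}\label{sec:adaptation}

We apply Theorem~\ref{thm:main} to the two models that correspond to input values $I_0$ and $I_1$. First suppose that every equation may be perturbed. We take the components of $U$ to be bounded, which can be arranged by a monotone transformation. An \emph{admissible intervention} adds to each equation a real trigonometric polynomial in the endogenous and exogenous variables that appear in it. In its own equation we also allow $Y$. The intervention does not depend on the input.

Admissible interventions preserve the graphical criterion for perfect adaptation of $Y$ in Section~\ref{sec:ordering}. The matching remains valid, and the only edge that they can add points out of $Y$, so they create no new path to $Y$. With noise, their effect is quite different.

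\begin{theorem}\label{thm:graph}
Suppose that Assumptions~\ref{ass:regular} and~\ref{ass:stable} hold for $I=I_0$ and $I=I_1$. Let $J$ be the set of $j$ such that $\beta_j(\cdot,U;I_0)\ne\beta_j(\cdot,U;I_1)$ with positive probability. Paths of length zero are allowed below.
\begin{enumerate}
\item If the dynamic graph has no directed path from $J$ to $Y$, then $Y$ adapts in distribution under every admissible intervention.
\item Otherwise there is an admissible intervention $v_0$ with the following property. In every finite-dimensional space of admissible interventions that contains $v_0$, those under which $Y$ adapts in distribution form a closed, nowhere dense set of measure zero. Moreover, $Y$ does not adapt in distribution under $\varepsilon v_0$ for any sufficiently small $\varepsilon\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, the ancestors of $Y$ obey a closed nondegenerate diffusion that is the same for both inputs, for almost every value of $U$. Its invariant law is unique.

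In the second case, take a shortest path from some $j\in J$ to $Y$, and number its vertices $m,\dots,1$. Let $a_i$ list the arguments that an admissible intervention may use in equation $i$. Every equation contains a state variable, by Assumption~\ref{ass:stable}. So this is a design, and the two models are comparable. Their mechanisms $b_m$ differ on a set of positive measure, because the equilibrium densities are positive. By Theorem~\ref{thm:main}, there are a soft intervention $v_0$ and a frequency $\xi$ with $\mu^{v_0}(e^{\ii\xi y})\ne0$. On any finite-dimensional space containing $v_0$, the function $v\mapsto\mu^v(e^{\ii\xi y})$ is analytic and not identically zero. The interventions under which $Y$ adapts form a closed subset of its zero set. On the line through $v_0$ the zeros are isolated.
\end{proof}

Theorem~\ref{thm:graph} leaves room for adaptation when the input acts through a protected part of the system. Such a part may be a composite signal like $\alpha(Z,I)$, or an equation that is not a target. Given comparable designs for $I_0$ and $I_1$, we say that $Y$ adapts \emph{robustly} in distribution if condition (i) holds. By Theorem~\ref{thm:main}, this happens exactly when the law of the whole stationary signal process is independent of the input. That property is a stochastic form of dynamical compensation \cite{Karin2016}. When the signals reveal the state, it has a geometric description.

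\begin{theorem}\label{thm:symmetry}
Consider two comparable models on $\R^n$ without exogenous variables, with drifts $\beta^0,\beta^1$ and signals $a^0,a^1$, corresponding to $I_0,I_1$. Suppose that $a^0$ and $a^1$ are smooth embeddings of $\R^n$. Then $Y$ adapts robustly in distribution if and only if there is a Euclidean isometry $\Psi(x)=Ox+\tau$ such that
\begin{equation}\label{eq:symmetry}
a^1\circ\Psi=a^0\qquad\text{and}\qquad\beta^1\circ\Psi=O\beta^0 .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:symmetry}.
\end{proof}

The isometry refers to the coordinates in which $\sigma_i=1$. A symmetric system can still respond transiently to a change of input, because the state needs time to move from the old equilibrium distribution to its image under $\Psi$.

\section{Perfect adaptation in protein signalling}

In this section we apply the results to the structure of the RAS-RAF-MEK-ERK model in \cite{Blom2023}. The original kinetics do not satisfy our global assumptions, so we use stylized equations with the same graph:
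\begin{align*}
dX_s&=b_s\big(X_s,\alpha(X_e,I)\big)\,dt+\sigma_s\,dB_s, & dX_r&=b_r(X_r,X_s)\,dt+\sigma_r\,dB_r,\\
dX_m&=b_m(X_m,X_r)\,dt+\sigma_m\,dB_m, & dX_e&=b_e(X_m)\,dt+\sigma_e\,dB_e .
\end{align*}
The subscripts stand for RAS, RAF, MEK and ERK, and ERK is an integrator. We assume that this is a model for both input values, and that $\alpha(\cdot,I)$ is regular with nowhere vanishing derivative. An example is $\alpha=I-x_e$, $b_s=\alpha-x_s$, $b_r=x_s-x_r$, $b_m=x_r-x_m$ and $b_e=\kappa x_m$. Its characteristic polynomial $\lambda(\lambda+1)^3+\kappa$ is stable for $0<\kappa<8/9$. The measured variable is MEK.

\subsection{Perturbing the equation of MEK}

Without noise, the equilibrium level of MEK is fixed by $b_e(X_m)=0$. Locally, a perturbation of the MEK equation leaves MEK unchanged and moves RAF instead. This is the apparent causal reversal described in \cite{Blom2023}. With noise, apply Theorem~\ref{thm:main} with this single target and the signal $(x_m,x_r)$. The distributions of MEK in the same experiments now determine the mechanism $b_m$ and the joint law of the trajectories of RAF and MEK. This holds without measuring RAF and without knowing the rest of the loop.

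\subsection{Adaptation to the stimulus}

The noise-free theory predicts that RAS, RAF and MEK are independent of $I$ at equilibrium. If the input changes the RAS equation, then by Theorem~\ref{thm:graph} each of these independences fails after a generic, arbitrarily small admissible intervention. The adaptation of an average survives, since $\Ex\,b_e(X_m)=0$ at every equilibrium.

Now suppose that the signal $\alpha$ is protected. Take the MEK, RAF and RAS equations as targets, with signals $(x_m,x_r)$, $(x_r,x_s)$ and $(x_s,\alpha)$. Together these embed the state space. An isometry satisfying \eqref{eq:symmetry} fixes $x_m,x_r,x_s$, so it maps $x_e$ to $\pm x_e+\tau$. The ERK equation excludes the minus sign, as $b_e\not\equiv0$. By Theorem~\ref{thm:symmetry}, MEK adapts robustly in distribution if and only if
\[
\alpha(z+\tau,I_1)=\alpha(z,I_0)\qquad\text{for some $\tau$ and all $z$.}
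\]
In other words, the change of stimulus must be equivalent to a shift of the integrator.

\section{Discussion and conclusion}

Equilibration can erase causal information in noise-free models. We have shown that, for analytic dissipative diffusions with additive noise, the equilibrium responses of one variable to soft interventions carry the full law of the signals that enter the targeted equations. Perfect adaptation then hides an input from certain averages. It hides the input from a whole distribution robustly only if it also hides it from the stationary time series.

These are statements about exact distributions and expectations. The proofs use rapidly oscillating interventions and analytic continuation, and give no bounds on sample size. If intrinsic noise is small compared with the variation between units, the independences of \cite{Blom2023} may hold to good approximation, and the warning given there about causal discovery remains relevant. We have also not characterized conditional independences among the endogenous variables.

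Section~\ref{sec:gradient} shows that the interventions cannot in general be restricted to functions of the measured variable. We do not know whether analyticity can be dropped from Theorem~\ref{thm:main}; the argument depends on it essentially only in Lemma~\ref{lem:wave}. Degenerate noise, discrete molecule counts and quantitative stability estimates are natural subjects for further work.

\appendix

\section{Proof of Lemma~\ref{lem:standard}}\label{app:standard}

By Assumption~\ref{ass:stable}, the functions $V=(1+x^\top Qx)^{k/2}$ and, for small $\eta>0$, $V=\exp(\eta x^\top Qx)$ satisfy $LV\le C-\gamma V$. The noise is nondegenerate and the drift is uniformly Lipschitz and bounded at the origin. So the transition density at time one is bounded below on compact sets, uniformly in $u$. Harris' theorem \cite{Hairer2011} states that such a Lyapunov condition and minorization imply a unique invariant law and geometric convergence in the $V$-weighted supremum norm, with constants that depend only on those in the hypotheses. This gives (a).

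The Bismut--Elworthy--Li formula \cite{Elworthy1994} reads
\[
\nabla P_tF(x)=\frac1t\,\Ex_x\Big[F(X(t))\int_0^t(D_xX(s))^\top dB(s)\Big].
\]
Since $|D_xX(s)|\le Ce^{Ks}$, the Cauchy--Schwarz inequality gives $\|\nabla P_tF\|_k\le Ct^{-1/2}\|F\|_k$ for $t\le1$. For $t\ge1$ we use $\nabla P_tF=\nabla P_1(P_{t-1}F-pF)$ and (a). Integrating over $t$ gives the bound in (b).

The function $RF$ solves $LRF=pF-F$, and is smooth by elliptic regularity. Suppose that $G$ is smooth and that $G$, $\nabla G$ and $LG$ have polynomial growth. It\^o's formula then gives $P_tG-G=\int_0^tP_sLG\,ds$. Hence $p(LG)=0$ and $RLG=pG-G$, which completes (b). For (c), apply these two identities in the second model to $G=RF$, for which $L'G=pF-F+(\beta'-\beta)\cdot\nabla RF$. \qed

\section{Proof of Lemma~\ref{lem:upstream}}\label{app:upstream}

We use induction on the number $r$ of letters that are trigonometric polynomials in $a_j$. The case $r=0$ is $(H_{j-1})$. Suppose that the claim holds for words with at most $r-1$ such letters. It then remains true if we also allow multiplication by $x_j$ as a letter. Indeed, by (D3), $(e^{\ii\eta x_j}-1)/(\ii\eta)$ is a letter of level $j-1$. As $\eta\to0$ it converges to $x_j$, together with all derivatives, in the norm $\|\cdot\|_2$.

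Let $W_1\chi W_2$ be a word with $r$ such letters, where $\chi$ is a trigonometric polynomial in $a_j$. Let $\ell$ be the total number of letters $L$ in $W_1$ and $W_2$, and put $N=2\ell+3$. Write $\ad(D)=L^vD-DL^v$ and
\[
E^v=\ad^{N+1}(x_j).
\]
The differential operator $\ad^l(x_j)$ has order at most $l$, and $\ad(x_j)=\partial_j+\beta_j+v_j$. By the induction hypothesis,
\begin{equation}\label{eq:blocks}
\mu^v\big(W_1^v\,E^vE^v\,W_2^v1\big)=0\qquad\text{for all soft interventions }v .
\end{equation}
Let $z=x_{k(j)}$ be the first component of $a_j$. At a fixed $v$, we take the mixed second derivative of \eqref{eq:blocks} in the two directions that add $e^{\ii\xi z}\chi$ and $e^{-\ii\xi z}$ to equation $j$. Complex directions are allowed by bilinearity. They perturb the generator by
\[
V_+=e^{\ii\xi z}\chi\,\partial_j,\qquad V_-=e^{-\ii\xi z}\,\partial_j .
\]
We will determine the leading term as $\xi\to\infty$. Below, $[\xi^l]$ denotes a polynomial in $\xi$ of degree at most $l$ whose coefficients are differential operators with coefficients in $\cP$.

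\medskip\noindent\emph{First derivatives of $E^v$.} For a differential operator $D$ that does not depend on $\xi$,
\begin{equation}\label{eq:rules}
\ad(e^{\ii\xi z}D)=e^{\ii\xi z}\big(-\tfrac12\xi^2D+[\xi]\big),\qquad
\ad(De^{\ii\xi z})=\big(\tfrac12\xi^2D+[\xi]\big)e^{\ii\xi z}.
\end{equation}
The derivative of $E^v$ in the direction $V_+$ is
\[
E_+=\sum_{l=0}^N\ad^{N-l}(C_l),\qquad C_l=V_+\ad^l(x_j)-\ad^l(x_j)V_+ .
\]
We have $C_0=\chi e^{\ii\xi z}$. For $l\ge1$, the operator $C_l$ can be written both as $e^{\ii\xi z}[\xi^l]$ and as $[\xi^{l+1}]e^{\ii\xi z}$. For $l=1$ the second form is $C_1=\big(-\xi^2(\partial_jz)^2\chi+[\xi]\big)e^{\ii\xi z}$. Inserting this into \eqref{eq:rules} gives
\begin{equation}\label{eq:forms}
E_+=e^{\ii\xi z}\Big((-\tfrac12\xi^2)^N\chi+[\xi^{2N-1}]\Big)
=\Big(\rho\,(\tfrac12\xi^2)^N\chi+[\xi^{2N-1}]\Big)e^{\ii\xi z},
\end{equation}
where $\rho=1-2(\partial_jz)^2$. So $\rho=-1$ if $k(j)=j$ and $\rho=1$ otherwise, and this sign is the same in both models. The derivative $E_-$ is obtained by replacing $(\xi,\chi)$ with $(-\xi,1)$.

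\medskip\noindent\emph{The mixed derivative of $E^v$.} This is a sum of terms $\ad^{l_3}(V_\mp D-DV_\mp)$ with $l_1+l_2+l_3=N-1$, where $D$ is $\ad^{l_2}$ applied to the commutator of $V_\pm$ and $\ad^{l_1}(x_j)$. The operator $D$ has the form $e^{\pm\ii\xi z}[\xi^{l_1+2l_2}]$ and has order at most $l_1+l_2$. In $V_\mp D-DV_\mp$ the exponentials cancel, and the degree grows by at most $l_1+l_2+1$. Further applications of $\ad$ do not raise the degree. The mixed derivative is therefore of the form $[\xi^{3N}]$.

\medskip\noindent\emph{The leading term.} By the product rule, each of the two derivatives of \eqref{eq:blocks} falls on $\mu^v$, on a letter $L^v$ of $W_1^v$ or $W_2^v$, or on one of the two factors $E^v$. By \eqref{eq:series}, derivatives of $\mu^v$ in our directions are bounded functionals for each norm $\|\cdot\|_k$, uniformly in $\xi$. Acting on an exponential, an undifferentiated factor $E^v$ contributes at most $N+1$ powers of $\xi$. The letters of $W_1^v$ and $W_2^v$, differentiated or not, contribute at most $2\ell$ powers. There are four cases.
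\begin{itemize}
\item Neither derivative falls on a factor $E^v$. These terms are $O(\xi^{2N+2+2\ell})$.
\item Exactly one does. These terms are $O(\xi^{3N+1+2\ell})$. Here we use the second form in \eqref{eq:forms} if the other derivative falls on $W_2^v$, and the first form otherwise.
\item Both fall on the same factor. These terms are $O(\xi^{3N})$.
\item One falls on each factor. We use the second form in \eqref{eq:forms} for the left factor and the first form for the right factor. The exponentials cancel, and
\[
E_+E_-+E_-E_+=2\rho\,(-\tfrac14\xi^4)^N\chi+[\xi^{4N-1}].
\]
\end{itemize}
By the choice of $N$, the first three cases are $O(\xi^{4N-1})$. Dividing by $\xi^{4N}$ and letting $\xi\to\infty$ gives $\mu^v(W_1^v\chi W_2^v1)=0$. \qed

\section{Proof of Lemma~\ref{lem:wave}}\label{app:wave}

We only need $v=0$, and write $\mu=\mu^0$. Let $\cH$ be the algebra of functions that extend holomorphically and boundedly to some tube, uniformly in $u$. By Cauchy's estimates $\cH\subset\cP$. Trigonometric polynomials in the signals belong to $\cH$. Define
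\[
\cK=\{F\in\cH:\ \mu(WF)=0\text{ for all words $W$ of level }m\}.
\]
By $(H_m)$ this space contains $1$, and it is invariant under multiplication by $e^{\ii q\cdot a}$. We will show that $P_t\cK\subset\cK$ for all $t\ge0$. It then follows that
\[
\mu\big(e^{\ii q_0\cdot a}P_{t_1}e^{\ii q_1\cdot a}\cdots P_{t_l}e^{\ii q_l\cdot a}\big)=0
\]
for all $q_i$ and $t_i\ge0$. So the finite-dimensional distributions of $A$ agree in the two models, which is (ii). All estimates below are uniform in $u$.

\medskip\noindent\emph{Step 1: $P_t\cH\subset\cH$.} Put $w_r(x)=\beta(x+r)-\beta(x)$. If $X$ starts at $x+r$, then $X-r$ starts at $x$ and has drift $\beta+w_r$. For real $r$, Girsanov's theorem therefore gives
\[
P_tF(x+r)=\Ex_x\Big[F(X(t)+r)\exp\Big(\int_0^tw_r(X)\cdot dB-\frac12\int_0^tw_r(X)\cdot w_r(X)\,ds\Big)\Big].
\]
For $r$ in a small complex polydisc, $w_r$ and $F(\cdot+r)$ are holomorphic in $r$ and bounded uniformly in $x$. So the right side is holomorphic in $r$, and is bounded by $\sup|F|\exp(\frac t2\sup|\operatorname{Im}w_r|^2)$. These local extensions fit together to a bounded holomorphic extension of $P_tF$ to a tube.

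\medskip\noindent\emph{Step 2: a wave estimate.} For $G\in\cP$, let $\psi(s,\cdot)=C_sG$ solve
\[
\partial_s^2\psi=2L\psi=\Delta\psi+2\beta\cdot\nabla\psi,\qquad \psi(0,\cdot)=G,\qquad\partial_s\psi(0,\cdot)=0 .
\]
This wave equation has smooth coefficients and unit propagation speed, so it has a unique smooth solution for all $s\in\R$ \cite[Section~7.2]{Evans2010}. By uniqueness, the solution is even in $s$ and $\partial_s^{2l}C_sG=C_s(2L)^lG$.

Fix $x$, $S\ge0$ and an integer $M$. For $0\le s\le S$, let
\[
\mathcal E(s)=\sum_{|\nu|\le M}\int_{|x'-x|\le1+S-s}\Big(|\partial^\nu\partial_s\psi|^2+|\nabla\partial^\nu\psi|^2+|\partial^\nu\psi|^2\Big)\,dx' .
\]
When we differentiate, the boundary terms are nonpositive. All derivatives of $\beta$ of positive order are bounded, so $\mathcal E'\le(2\sup|\beta|+C_M)\mathcal E$, with the supremum over $|x'-x|\le1+S$. Gr\"onwall's inequality and the Sobolev inequality on the unit ball give, for $\iota\in\{0,1\}$,
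\begin{equation}\label{eq:wave}
|\partial^\nu\partial_s^\iota C_sG(x)|\le C_\nu\,e^{C_\nu|s|+K_1|s|(|x|+|s|)}
\max_{|\nu'|\le|\nu|+n+1}\ \sup_{|x'-x|\le|s|+1}|\partial^{\nu'}G(x')| .
\end{equation}
The constant $K_1$ depends only on the model, and not on $\nu$ or $G$.

\medskip\noindent\emph{Step 3: analyticity in $s$.} Let $F\in\cH$. On a complex polydisc of fixed small radius around $x$ we have $|\beta|\le C\jx$. Apply $L$ a total of $l$ times, each time shrinking the radius by a fraction $1/(2l)$ of its initial value. By Cauchy's estimates, each application multiplies the supremum by at most $C(l+\jx)^2$. Since $(l+\jx)^{2l}\le(2l)!\,e^{l+\jx}$, there is a constant $\Lambda$ with
\begin{equation}\label{eq:powers}
|\partial^\nu(2L)^lF(x)|\le C_\nu\Lambda^l(2l)!\,e^{|x|}\qquad\text{for all }l\ge0 .
\end{equation}

Now let $F\in\cK$, let $W$ be a word, and put $\phi(s)=\mu(WC_sF)$. The coefficients of $W$ grow polynomially, and $e^{\varepsilon|x|^2}$ is integrable for $|\mu|$. By \eqref{eq:wave} and \eqref{eq:powers}, we may differentiate under the integral, and on every bounded interval
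\[
|\phi^{(2l)}(s)|+|\phi^{(2l+1)}(s)|\le C\Lambda^l(2l)! .
\]
So $\phi$ is real analytic on $\R$. It is even, and $\phi^{(2l)}(0)=\mu(W(2L)^lF)=0$ because $F\in\cK$. Hence
\begin{equation}\label{eq:vanish}
\mu(WC_sF)=0\qquad\text{for all }s\in\R .
\end{equation}

\medskip\noindent\emph{Step 4: from waves to the semigroup.} As $\beta$ is Lipschitz, $\sup_{t\le1}|X(t)|\le C(\jx+\sup_{t\le1}|B(t)|)$ when $X(0)=x$. We may therefore decrease $\varepsilon$ so that $\Ex_x\sup_{t\le1}e^{\varepsilon|X(t)|^2}<\infty$ for all $x$. By \eqref{eq:wave} and Young's inequality, every derivative of $C_sF$ in $(s,x)$, multiplied by any polynomial in $x$, is bounded by $Ce^{\varepsilon|x|^2+K_2s^2}$. Here $K_2\ge1$ depends only on $K_1$ and $\varepsilon$.

For $0<t\le t_0:=1/(4K_2)$, define
\[
\Gamma(t,x)=\int_\R\frac{e^{-s^2/2t}}{\sqrt{2\pi t}}\,C_sF(x)\,ds .
\]
The bound allows differentiation under the integral and integration by parts in $s$. It gives $\partial_t\Gamma=L\Gamma$ and $|\Gamma|\le Ce^{\varepsilon|x|^2}$, and $\Gamma(t,\cdot)\to F$ locally uniformly as $t\downarrow0$. So $t'\mapsto\Gamma(t-t',X(t'))$ is a local martingale with an integrable supremum, and $\Gamma(t,\cdot)=P_tF$. By Fubini's theorem and \eqref{eq:vanish},
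\[
\mu(WP_tF)=\int_\R\frac{e^{-s^2/2t}}{\sqrt{2\pi t}}\,\mu(WC_sF)\,ds=0 .
\]
Together with Step 1, this shows that $P_t\cK\subset\cK$ for $t\le t_0$. Since $t_0$ depends on neither $F$ nor $W$, the semigroup property extends this to all $t$. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Let $c$ collect all coefficients $c_k,c_k'$ of one experiment, and put $v(c)=\sum_kc_k\varphi_k$. The drifts $\beta_\theta+v(c)$ satisfy Assumptions~\ref{ass:regular} and~\ref{ass:stable} uniformly. For $\vartheta=(\theta,\theta')\in\Theta^2$, let $\Phi(\vartheta,c)$ be the difference of the numbers returned by the two models.

The function $\Phi$ is analytic in any finite set of coordinates of $c$, on the whole Euclidean space. By \eqref{eq:series}, each partial derivative $\partial_c^\nu\Phi$ is a finite sum of compositions of $\pi$, $\nabla R$ and multiplications by the $\varphi_k$. By Lemma~\ref{lem:standard}(b,c), it is Lipschitz in $\vartheta$, uniformly in $c$, and jointly continuous in $(\vartheta,c)$ for the product topology.

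Suppose that $\partial_c^\nu\Phi(\vartheta,c)=0$ for all finite multi-indices $\nu$, including $\nu=0$. We claim that $\theta$ and $\theta'$ then satisfy (i)--(iii). By analyticity, and by linearity in the $c_k'$, the distributions of $Y$ agree under $v(c)+w$ for every soft intervention $w$ with rational frequencies. Any soft intervention is a limit of these in the norm $\|\cdot\|_1$, with uniform constants in the assumptions. By Lemma~\ref{lem:standard}(c), the distributions thus agree for every $w$. So Theorem~\ref{thm:main}(iii) holds for the drifts $\beta_\theta+v(c)$ and $\beta_{\theta'}+v(c)$. Applying $w-v(c)$ as a dynamic intervention and letting $t\to\infty$ gives (i) for $\beta_\theta$ and $\beta_{\theta'}$. This proves the claim.

Consequently, if $\vartheta$ violates (i) and $\Phi(\vartheta,c)=0$, then there are a multi-index $\nu$ and a coordinate of $c$ such that $\partial_c^\nu\Phi$ vanishes at $(\vartheta,c)$ while its derivative in that coordinate does not. There are countably many ways to choose such a multi-index and coordinate for each of the $2d+1$ experiments. Fix one choice. The event that some $\vartheta$ meets these conditions in all experiments is $\sigma$-compact, hence measurable. It suffices to show that it has probability zero.

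Call the chosen coordinates $t=(t_1,\dots,t_{2d+1})$ and fix all the others. The conditions take the form
\[
f_l(\vartheta,t_l)=0,\qquad \partial_{t_l}f_l(\vartheta,t_l)\ne0,\qquad l=1,\dots,2d+1 .
\]
Here $f_l$ is Lipschitz in $\vartheta$ and $\partial_{t_l}f_l$ is continuous. By the mean value theorem, every solution has a neighbourhood in which any two solutions satisfy $|t-\tilde t|\le C|\vartheta-\tilde\vartheta|$. So the possible values of $t$ lie in a countable union of Lipschitz images of subsets of $\R^{2d}$. This is a null set in $\R^{2d+1}$, and Fubini's theorem completes the proof. \qed

\section{Proof of Theorem~\ref{thm:symmetry}}\label{app:symmetry}

Suppose that \eqref{eq:symmetry} holds. If $X^0$ is the stationary process of the first model, then $\Psi(X^0)$ is a stationary solution of the second, driven by the Brownian motion $OB$. The two solutions have the same signal process. So (ii), and hence (i), holds.

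Conversely, suppose that (i) holds. By Theorem~\ref{thm:main}, the stationary processes $a^0(X^0)$ and $a^1(X^1)$ have the same law. The equilibrium densities are positive, so the embedded submanifolds $M_l=a^l(\R^n)$ have the same closure, namely the support of the law of $A(0)$. An embedded submanifold is open and dense in its closure. Hence $M_0\cap M_1$ is nonempty and open in both. It follows that $\Psi=(a^1)^{-1}\circ a^0$ is a diffeomorphism between nonempty open sets $D_0,D_1\subset\R^n$, and that it maps $\pi_0|_{D_0}$ to $\pi_1|_{D_1}$.

Let $f,g\in C_c^\infty(D_1)$, and extend $f\circ\Psi$ and $g\circ\Psi$ by zero outside $D_0$. Then $f$ and $f\circ\Psi$ are the same function of the signal in their respective models, and likewise for $g$. Therefore
\[
\pi_0\big((g\circ\Psi)\,P^0_t(f\circ\Psi)\big)=\pi_1\big(g\,P^1_tf\big).
\]
Differentiating at $t=0$ and varying $g$ gives $L^0(f\circ\Psi)=(L^1f)\circ\Psi$ on $D_0$.

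The second-order terms show that the Jacobian of $\Psi$ is orthogonal everywhere on $D_0$. So on a ball in $D_0$ the map $\Psi$ coincides with an affine isometry $x\mapsto Ox+\tau$. The first-order terms then give $O\beta^0=\beta^1\circ\Psi$ on that ball. Thus both identities in \eqref{eq:symmetry} hold on a ball for the affine isometry. Drifts and signals are analytic, so they hold on all of $\R^n$. \qed

\end{document}
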